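# The Price of Large Normal Components in Conditional Subgradient Optimization — Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson, Patriksson and Strömberg proved that conditional subgradient optimization with Polyak step lengths converges if the conditional subgradients are bounded. Their iteration estimate is quadratic in the bound $c$. We determine how far these results can be improved when the feasible set in $\Re^n$ has nonempty interior. Firstly, the boundedness assumption can then be removed. Secondly, suppose that $n\ge2$, that the set contains a ball of radius $r$, and that the iterates stay within distance $R$ of its centre. With the other data fixed, the number of iterations is $O(\log^a c)$, where $a=\min\{n,\lfloor R^2/r^2\rfloor\}-1$. Thirdly, when $R^2/r^2$ is not an integer, we construct instances that attain this exponent. For all sufficiently large condition numbers they match our complete estimate, up to a factor depending only on $R/r$ and the limits on the relaxation parameter.

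**Keywords:** *Convex Programming, Conditional Subgradients, Polyak Step Lengths, Weak Sharp Minima, Lower Bounds.*

## 1 Introduction and motivation

Polyak (1969) analysed subgradient optimization with step lengths computed from the optimal value. Larsson et al. (1996) extended the method by allowing any normal of the feasible set to be added to the subgradient. A well chosen normal may speed up the method considerably. We determine how much harm a badly chosen one can do.

Let $f:\Re^n\to\Re$ be convex, let $X\subseteq\Re^n$ be closed and convex, and suppose that the program

[P]
$$f^*=\min_{x\in X}f(x)$$

has a nonempty solution set $X^*$. A *conditional subgradient* at $x\in X$ is a vector $g$ with $f(y)\ge f(x)+g^T(y-x)$ for all $y\in X$. Equivalently, $g=\gamma+\nu$, where $\gamma\in\partial f(x)$ and $\nu$ lies in the normal cone $N_X(x)$ (Dem'janov and Šomesova, 1978). Given $x^0\in X$ and conditional subgradients $g^t=\gamma^t+\nu^t$ at $x^t$, the method is

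$$x^{t+1}=P_X(x^t-\alpha_tg^t),\qquad \alpha_t=\theta_t\frac{f(x^t)-f^*}{\|g^t\|^2},\qquad 0<\varepsilon_1\le\theta_t\le2-\varepsilon_2<2, \tag{1}$$

where $P_X$ is the Euclidean projection. If an optimal point is reached, the sequence is continued as a constant. We write $\Delta_t=f(x^t)-f^*$, let $d_t$ be the distance from $x^t$ to $X^*$, and denote closed balls by $B(z,r)$.

Theorem 3 of Larsson et al. (1996) gives convergence of (1) if $c=\sup_t\|g^t\|<\infty$. Under weak sharpness, which we use in the form

$$\Delta_t\ge\mu d_t\quad\text{for all }t,\qquad \mu>0, \tag{2}$$

the rate in their Theorem 4 corresponds to $O(k\,c^2/\mu^2)$ iterations for a reduction of the error by the factor $2^{-k}$.

The constant $c$ is not determined by $f$ and $X$, since normals may be arbitrarily long. For example, in the right-hand-side allocation problem of Larsson et al. (1996, Section 4.3), an optimal multiplier for a capacity constraint with zero allocation remains optimal when it is made arbitrarily negative. In general, the role of $c$ cannot be reduced.

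**Example 1** (A feasible set without interior). Let $X=[0,1]\times\{0\}$, $f(x)=x_1$, $x^0=(1,0)^T$ and $\theta_t\equiv1$. Every $g^t=(1,W_t)^T$ is a conditional subgradient, and $x_1^{t+1}=(1-\|g^t\|^{-2})x_1^t$. If $\|g^t\|\equiv c$ is large, halving the error takes of the order of $c^2$ iterations. If $W_t=t+1$, the limit is not optimal. □

An interior point changes the situation. We first show that (1) then converges for every choice of conditional subgradients. For the quantitative results we assume that $n\ge2$ and that, for all $t$,

$$B(z,r)\subseteq X,\qquad x^t\in B(z,R),\qquad \|\gamma^t\|\le G,\qquad \|g^t\|\le c, \tag{3}$$

where $0<r\le R$ and $0<G\le c$. The iterates are always bounded, so suitable $R$ and $G$ exist. Define

$$m=\lfloor R^2/r^2\rfloor,\qquad a=\min\{n,m\}-1,\qquad b=\min\{n-1,m\}-1,\qquad L=1+\log_2(c/G).$$

Under (2) and (3), we prove that

$$O\!\left(L^{a}+k\,(G/\mu)^2L^{b}\right) \tag{4}$$

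iterations suffice, with a constant depending only on $R/r$, $\varepsilon_1$ and $\varepsilon_2$. We then prove a lower bound of the same order when $R^2/r^2$ is not an integer and $G/\mu\ge10\sqrt{m+1}$. Corresponding bounds hold for objective values, and the upper one does not need (2).

As far as we know, the later analyses of conditional subgradient methods (Larsson et al., 2003; d'Antonio and Frangioni, 2009) also rely on controlling the size of the directions. Results for non-Lipschitz functions do not settle our question. The rates of Grimmer (2019) require the function to be bounded above near a minimizer, which fails for $f$ plus the indicator function of $X$ at a boundary solution. The error bound of Xia et al. (2024) is proportional to $\max_{s\le t}\|g^s\|/\sqrt t$, and so again gives an iteration count quadratic in $c$. Renegar (2016) and Zhu et al. (2026) handle the boundary by changing the algorithm, whereas we study (1) as it stands.

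Section 2 removes the boundedness assumption. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 discusses what remains open.

## 2 Convergence without boundedness

Let $h_t=\alpha_t\|g^t\|=\theta_t\Delta_t/\|g^t\|$ and $u^t=-g^t/\|g^t\|$, so that $x^{t+1}=P_X(x^t+h_tu^t)$. Since projections are nonexpansive, $\|x^{t+1}-x^t\|\le h_t$ and

$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2+2h_t(u^t)^T(x^t-y)+h_t^2,\qquad y\in X. \tag{5}$$

For $x^*\in X^*$ we have $(u^t)^T(x^t-x^*)\le-h_t/\theta_t$, which gives Polyak's inequality in the form

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\tfrac12\varepsilon_2h_t^2. \tag{6}$$

**Theorem 1** (Convergence for arbitrary conditional subgradients). *If $X$ has nonempty interior, then every sequence generated by (1) converges to a point $x^\infty\in X^*$, and $\{f(x^t)\}\to f^*$.*

**Proof.** Assume that no iterate is optimal. By (6), $\{x^t\}$ is bounded and $\{h_t\}\to0$. If $\{g^t\}$ has a bounded subsequence, then $\Delta_t\to0$ along it. Some accumulation point is then optimal, and by (6) it is the limit of the whole sequence. It remains to exclude the case $\|g^t\|\to\infty$.

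In this case let $z\in\operatorname{int}X$ be arbitrary. Choose $\delta>0$ with $B(z,2\delta)\subseteq X$, and let $\bar f$ bound $f$ on this ball. The conditional subgradient inequality at the point $z-2\delta u^t$ gives

$$(u^t)^T(x^t-z)\le-2\delta+(\bar f-f^*)/\|g^t\|.$$

Hence, by (5), for all sufficiently large $t$,

$$\|x^{t+1}-z\|^2\le\|x^t-z\|^2-\delta h_t. \tag{7}$$

It follows that $\ell_t=\sum_{s\ge t}h_s$ is finite, and that $\{x^t\}$ has a limit $\bar x\in X$ with $\|x^t-\bar x\|\le\ell_t$.

We claim that $\operatorname{int}X$ meets $\bar x-N_X(\bar x)$. Otherwise, separation gives a $w\ne0$ with $w^T(y-\bar x)\le-w^T\nu$ for all $y\in X$ and $\nu\in N_X(\bar x)$. Taking $\nu=0$ shows that $w\in N_X(\bar x)$. Taking $y=\bar x$ and $\nu=w$ then gives $w=0$, a contradiction.

Choose $z$ in this intersection, so that $(z-\bar x)^T(x^t-\bar x)\ge0$ for all $t$. Summing (7) yields, for large $t$,

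$$\delta\ell_t\le\|x^t-z\|^2-\|\bar x-z\|^2=\|x^t-\bar x\|^2-2(z-\bar x)^T(x^t-\bar x)\le\ell_t^2.$$

This is impossible, since $\ell_t>0$ and $\ell_t\to0$. □

Deducing finite length from an interior ball is a standard device (see Combettes, 2001), and eventual monotonicity as in (7) is the Fejér* property of Behling et al. (2024). The contradiction comes from choosing $z$ after the limit is known.

## 3 The upper bound

### 3.1 Preliminaries

Throughout this section (3) holds, $n\ge2$ and $\rho=r/R$. Constants implied by $O(\cdot)$ depend only on $\rho$, $\varepsilon_1$ and $\varepsilon_2$.

By (6), only short steps can delay the method. We show that a long succession of short steps produces many approximate normals with almost obtuse mutual angles. The first lemma limits their number. It is a stable form of two classical facts about obtuse systems (cf. Rankin, 1955).

**Lemma 1** (Almost obtuse systems). *There is an $\eta\in(0,\rho^2/14]$, depending only on $\rho$, with the following property. Let $e,w_1,\dots,w_j$ lie in the unit ball of $\Re^n$, with*

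$$e^Tw_i\ge\rho-3\eta\quad\text{for all }i,\qquad w_i^Tw_{i'}\le3\eta\quad\text{for }i\ne i'.$$

*Then $j\le\min\{n,m\}$. If $j=n$, no unit vector $w$ satisfies $|w_i^Tw|\le4\eta$ for all $i$.*

**Proof.** First let $\eta=0$. Then $j\rho\le\|\sum_iw_i\|\le\sqrt j$, so $j\le m$. A linear relation among the $w_i$ can be written as an equality between two nonnegative combinations with disjoint supports. Their common value has nonpositive squared norm, so it is zero. Multiplication by $e$ shows that all coefficients vanish. The $w_i$ are thus linearly independent, which gives the remaining assertions.

For $\eta>0$, any counterexample reduces to one with $j\le m+1$ and $n\le m+2$, by discarding vectors and passing to a subspace. By compactness, counterexamples for arbitrarily small $\eta$ would give one for $\eta=0$. □

Fix this $\eta$. A *stage of level* $\varepsilon>0$ is a set of consecutive iterations in which $\Delta_t\ge\varepsilon$. By Theorem 1 it is finite. With the stage we associate

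$$H=\frac{\eta\varepsilon_1\varepsilon}{8G},\qquad \lambda=\frac{\rho^2H}{2}.$$

Within the stage, $\varepsilon\le\Delta_t\le Gd_t$ and $d_t\le\|x^t-x^\infty\|\le2R$. Hence

$$H\le\eta d_t/4\le\eta R/2,\qquad h_t\ge\varepsilon_1\varepsilon/c\ge2^{1-L}H. \tag{8}$$

An iteration of the stage is *short* if $h_t<\lambda$, and *long* otherwise. A *chain* is a nonempty set $J$ of consecutive short iterations of a stage. Its *origin* $y_J$ is the point from which its first step is taken, and its *length* is $\ell_J=\sum_{t\in J}h_t$. Put

$$v^t=(x^{t+1}-x^t)/h_t,\qquad U_J=\operatorname{conv}\{u^t,v^t\mid t\in J\}.$$

The set $U_J$ lies in the unit ball.

In a short iteration $\|g^t\|>\varepsilon_1\varepsilon/\lambda\ge G/\eta$, so that $\|\gamma^t\|\le\eta\|g^t\|$. Since $\nu^t\in N_X(x^t)$,

$$(u^t)^T(x^t-y)\le\eta\|x^t-y\|,\qquad y\in X. \tag{9}$$

Further, $h_t(u^t-v^t)$ is the residual of the projection in (1). Thus $u^t-v^t\in N_X(x^{t+1})$ and $\|u^t-v^t\|\le1$. It follows that $(u^t-v^t)^T(y-x^t)\le h_t$ for $y\in X$, whence

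$$(v^t)^T(x^t-y)\le\eta\|x^t-y\|+h_t,\qquad y\in X. \tag{10}$$

**Lemma 2** (Geometry of a chain). *Let $J$ be a chain, $p\in U_J$ and $e=(z-y_J)/R$. Then*

*(a) $\ell_J\le H$;*

*(b) $e^Tp\ge\rho-3\eta$;*

*(c) $p^T(y_J-y)\le3\eta D$ whenever $y\in X$ and $D\ge\max\{\|y_J-y\|,\ell_J/\eta\}$.*

**Proof.** It suffices to consider $p\in\{u^t,v^t\}$ with $t\in J$. By (9) and (10),

$$p^T(y_J-y)\le\|y_J-x^t\|+h_t+\eta\|x^t-y\|\le\ell_J+\eta(D+\ell_J)\le3\eta D,$$

which is (c).

We prove (a) and (b) by induction on $|J|$. Deleting the last iteration leaves the empty set or a chain of length at most $H$. Hence $\ell_J\le H+\lambda\le\eta R$. If $x\in X$ and $\nu\in N_X(x)$, then $\nu^T(z-x)\le-r\|\nu\|$. If also $\|x-y_J\|\le\eta R$, this gives $e^T\nu\le-(\rho-\eta)\|\nu\|$. Applying this to $\nu^t$ and to $u^t-v^t$, we obtain

$$e^Tv^t\ge e^Tu^t\ge(\rho-\eta)(1-\eta)-\eta\ge\rho-3\eta,$$

which is (b). In particular, the end point of the chain is at distance at least $(\rho-3\eta)\ell_J$ from $y_J$. Summing (5) with $y=y_J$ and using (9) now gives

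$$(\rho-3\eta)^2\ell_J^2\le2\eta\sum_{s,t\in J,\ s<t}h_sh_t+\sum_{t\in J}h_t^2\le\eta\ell_J^2+\lambda\ell_J.$$

Since $(\rho-3\eta)^2-\eta\ge\rho^2-7\eta\ge\rho^2/2$, we get $\ell_J\le2\lambda/\rho^2=H$. □

The *rank* of $J$ is the largest $j$ for which there are $w_1,\dots,w_j\in U_J$ with $w_i^Tw_{i'}\le3\eta$ for $i\ne i'$. By Lemmas 1 and 2(b), it lies between $1$ and $\min\{n,m\}$.

### 3.2 Method analysis

**Lemma 3** (Number of iterations in a chain). *A chain $J$ of rank at most $j$ has at most $N_j=(3L/\eta)^{j-1}$ iterations. If $j\ge2$ and $J_0$ is an initial subchain of $J$, then*

$$|J\setminus J_0|\le2N_{j-1}\left(1+\eta^{-1}\log_2(H/\ell_{J_0})\right). \tag{11}$$

**Proof.** If $t,t+1\in J$, then (9) at iteration $t+1$, with $y=x^t$, gives $(u^{t+1})^Tv^t\le\eta$. A chain of rank one therefore has a single iteration. Let $j\ge2$ and proceed by induction.

Suppose that a subchain $J'$ directly follows an initial subchain of length $\ell$, and that $\ell_{J'}\le\eta\ell$. The vector $w=(y_{J'}-y_J)/\ell$ is a convex combination of the preceding $v^t$, so $w\in U_J$. Lemma 2(c), applied to $J'$ with $y=y_J$ and $D=\ell$, shows that $p^Tw\le3\eta$ for all $p\in U_{J'}$. Hence $J'$ has rank at most $j-1$.

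Divide $J\setminus J_0$ into groups as follows. When the length covered so far is $\ell$, take as many further iterations as possible with total length at most $\eta\ell$. Then add one more iteration, if any remains. Each group has at most $N_{j-1}+1\le2N_{j-1}$ iterations. Each group, except possibly the last, multiplies the length covered by more than $1+\eta\ge2^\eta$. Since $\ell_J\le H$, this proves (11).

Finally, let $J_0$ consist of the first iteration. By (8) and (11), $|J|\le1+2N_{j-1}L/\eta\le N_j$. □

Chains of rank $n$ occur only at a bounded number of well separated places. This is the reason for the two different exponents in (4).

**Lemma 4** (Chains of full rank). *There is an integer $M$, depending only on $\rho$, such that any $M+1$ chains of rank $n$, possibly from different stages, include two chains $J,J'$ with*

$$\|y_J-y_{J'}\|<\max\{\ell_J,\ell_{J'}\}/\eta.$$

**Proof.** Such chains exist only if $n\le m$. For each of them choose vectors $w_1,\dots,w_n$ as in the definition of rank. Partition the unit ball into finitely many sets of diameter at most $\eta$. For a suitable $M$, the pigeonhole principle gives chains $J,J'$ whose vectors satisfy $\|w_i-w_i'\|\le\eta$ for all $i$.

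Suppose that $D=\|y_J-y_{J'}\|\ge\max\{\ell_J,\ell_{J'}\}/\eta$, and put $w=(y_J-y_{J'})/D$. By Lemma 2(c), $w_i^Tw\le3\eta$ and $(w_i')^Tw\ge-3\eta$. Thus $|w_i^Tw|\le4\eta$ for all $i$, contrary to Lemma 1. □

**Proposition 1** (Number of iterations in a stage). *Consider a stage of level $\varepsilon$ that starts within distance $d$ of some $x^*\in X^*$, and let $K\ge\max\{1,Gd/\varepsilon\}$. The stage has $O(L^a+K^2L^b)$ iterations. If it contains no chain of rank $n$, it has $O(K^2L^b)$ iterations.*

**Proof.** Note that $d/\lambda=O(K)$. By (6), the distance to $x^*$ never increases, and each long iteration reduces it by at least

$$\delta=\varepsilon_2\lambda^2/(4d).$$

There are therefore at most $d/\delta=O(K^2)$ long iterations, and $O(K^2)$ maximal chains. A chain of rank less than $n$ has rank at most $b+1$, and hence $O(L^b)$ iterations. This proves the second assertion.

It remains to count the iterations in maximal chains $J$ of rank $n$. If there are any, then $a=n-1$ and $b=n-2$. Let $\hat J$ be the shortest initial subchain of $J$ of rank $n$. By Lemma 3, $|\hat J|\le N_{n-1}+1$, so (11) gives

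$$|J|=O(L^b\,i_J),\qquad i_J=1+\lfloor\log_2(H/\ell_{\hat J})\rfloor.$$

For an integer $i\ge0$, let $q_i$ be the number of these chains with $\ell_{\hat J}\le2^{-i}H$. Then $\sum_Ji_J=\sum_iq_i$, and $q_i=0$ for $i>L-1$ by (8).

List the chains counted by $q_i$ in order of occurrence. Two that are $q$ places apart are separated by at least $q$ long iterations, so their origins are at least $q\delta$ apart. Take every $q$th chain, with $q=\lceil2^{-i}H/(\eta\delta)\rceil$, and apply Lemma 4 to the subchains $\hat J$. This gives $q_i\le Mq$, and hence

$$\sum_Ji_J\le M\left(L+\frac{2H}{\eta\delta}\right)=O(L+K).$$

The chains of rank $n$ thus contribute $O(L^a+KL^b)$ iterations. □

**Theorem 2** (Polylogarithmic dependence on $c$). *Let $n\ge2$, and let $\{x^t\}$ be generated by (1) and satisfy (3). There is a constant $C$, depending only on $R/r$, $\varepsilon_1$ and $\varepsilon_2$, such that the following hold for all $\kappa\ge1$.*

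*(i) If $\varepsilon>0$ and $Gd_0/\varepsilon\le\kappa$, then $\Delta_t<\varepsilon$ for some $t\le C(L^a+\kappa^2L^b)$.*

*(ii) If (2) holds, $G/\mu\le\kappa$, and $k\ge1$ is an integer, then $d_t\le2^{-k}d_0$ for all $t\ge C(L^a+k\kappa^2L^b)$.*

**Proof.** For (i), apply Proposition 1 to the iterations preceding the first $t$ with $\Delta_t<\varepsilon$.

For (ii), assume that $d_0>0$ and let $s_t=\|x^t-x^\infty\|$. By (6), $s_t$ is nonincreasing, and $x^\infty$ lies within distance $d_t$ of $P_{X^*}(x^t)$. Thus $d_t\le s_t\le2d_t$. For $i=0,1,\dots$, the iterations with

$$2^{-i-1}s_0<s_t\le2^{-i}s_0$$

form a stage of level $\mu2^{-i-2}s_0$. Proposition 1 applies to it with $x^*=x^\infty$, $d=2^{-i}s_0$ and $K=4\kappa$.

Let $J$ and $J'$ be chains in stages $i$ and $i'\ge i+2$, and let $s=\|y_J-x^\infty\|$. Then $\|y_J-y_{J'}\|>s/2$, while both lengths are at most $\eta s/4$ by (8) and Lemma 2(a). Applying Lemma 4 separately to even and odd $i$, we see that at most $2M$ stages contain a chain of rank $n$.

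Stages $0,\dots,k$ therefore have $O(L^a+k\kappa^2L^b)$ iterations in total. After them, $d_t\le2^{-k-1}s_0\le2^{-k}d_0$. □

**Corollary 1** (Linear convergence without boundedness). *Assume (2) and (3), but omit the bound $\|g^t\|\le c$. If $n=2$, or if $n\ge2$ and $R<\sqrt2\,r$, then $\{x^t\}$ converges R-linearly.*

**Proof.** Consider the stages of the preceding proof. All are finite, and at most $2M$ contain a chain of rank $n$. In the others every chain has rank one, and thus a single iteration. Each of these stages therefore has $O((G/\mu)^2)$ iterations. None of these facts uses $c$. □

## 4 The lower bound

### 4.1 Preliminaries

The construction uses an orthant whose angles have been made slightly acute. A step away from one facet then moves the iterate towards all the others, and can undo earlier, smaller steps.

Let $1\le j\le n$ and $0<\zeta\le1$. Write $x=(\xi,y)\in\Re^j\times\Re^{n-j}$ and $S(\xi)=\sum_i\xi_i$, and let $|\cdot|$ be the standard norm. In this section we use the Euclidean norm

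$$\|x\|^2=|\xi|^2+\zeta S(\xi)^2+|y|^2.$$

A linear isometry carries all instances below into standard $\Re^n$. We represent subgradients by their coefficient vectors $g=(g_\xi,g_y)$. The norm of $g$ in (1) is then the dual norm, which satisfies

$$|g|^2/(j+1)\le\|g\|_*^2\le|g|^2. \tag{12}$$

A step from $x$ minimizes $\alpha g^Tx'+\frac12\|x'-x\|^2$ over the feasible $x'$. Over the cone $Q=\Re^j_+\times\Re^{n-j}$, the minimizer is characterized by

$$\xi^+=\Big(\xi-\alpha g_\xi-\zeta\big(S(\xi^+)-S(\xi)\big)\mathbf 1\Big)_+,\qquad y^+=y-\alpha g_y. \tag{13}$$

Here $\mathbf 1$ is the vector of ones, and $(\cdot)_+$ is the componentwise positive part. If this minimizer belongs to a set $X\subseteq Q$, it is also the minimizer over $X$. Put

$$G=\sqrt{j+1},\qquad \Lambda=\frac{256(j+1)^3}{\zeta\varepsilon_1}.$$

**Lemma 5** (Stalling at a corner). *Let $\phi>0$, $\omega=\varepsilon_1\phi/(16(j+1))$, and*

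$$\Omega=\{(\xi,y)\in Q\mid S(\xi)\le\omega,\ |y-\bar y|\le\omega\}\subseteq X\subseteq Q.$$

*Suppose that on $\Omega$ we have $\phi/2\le f-f^*\le2\phi$, and that $f$ has a gradient $\gamma=(\pm\mathbf 1,\gamma_y)$ there, with $|\gamma_y|\le1$. Let $l\ge0$ be an integer. Starting from $(0,\bar y)$, one can select conditional subgradients of norm at most $G\Lambda^l$ for*

$$\binom{l+j-1}{j-1}-1$$

*iterations so that, for every choice of the $\theta_t$, all iterates lie in $\Omega$ and $\sum_t\alpha_t\le\omega$.*

**Proof.** We first analyse one step, and then arrange such steps recursively.

Consider a point of $\Omega$ with $\xi_i=0$, and let $e_i$ be the $i$th coordinate vector. For $p\in\{1,\dots,l\}$, a *kick of order $p$* in coordinate $i$ is a step (1) with the conditional subgradient

$$g=\gamma-W(e_i,0),\qquad W=\Lambda^{l+1-p}.$$

We have $\|g\|_*\le\Lambda^l+G\le G\Lambda^l$ and $W/2\le|g|\le2W$. Define $\beta_p=16(j+1)\phi\Lambda^{p-l-1}$ for $p=0,\dots,l$. By (1) and (12),

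$$\frac{\varepsilon_1\phi}{8W}\le\alpha W\le\frac{16(j+1)\phi}{W}=\beta_p.$$

Let $D=S(\xi^+)-S(\xi)$. Dropping the positive part in (13) and summing gives $D\ge\alpha(W-j)-j\zeta D$. Hence

$$D\ge\alpha(W-j)/(j+1)\ge\alpha. \tag{14}$$

Moreover, $\xi^+=(\xi+\alpha We_i-\tau\mathbf 1)_+$, where

$$\tau=\zeta D\pm\alpha\ge\alpha\left(\frac{\zeta W}{j+1}-2\right)\ge\frac{\zeta\alpha W}{2(j+1)}\ge\frac{\zeta\varepsilon_1\phi}{16(j+1)W}\ge\beta_{p-1}.$$

The kick therefore leaves $\xi_i\le\beta_p$, increases no other coordinate of $\xi$, and sets to zero every other coordinate of $\xi$ that was at most $\beta_{p-1}$.

By induction, after any sequence of kicks from $(0,\bar y)$, all coordinates of $\xi$ are at most $\beta_l$. Thus $S(\xi)\le j\beta_l\le\omega$. By (14), $\sum_t\alpha_t\le S(\xi)\le\omega$, so also $|y-\bar y|\le\omega$. The iterates therefore remain in $\Omega$.

For a nonempty set $I$ of coordinates that are all currently zero, define the procedure $\mathcal P(I,p)$ as follows. If $|I|=1$, do nothing. Otherwise, for $q=1,\dots,p$, make a kick of order $q$ in a zero coordinate $i\in I$, and then run $\mathcal P(I\setminus\{i\},q)$.

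By induction on $|I|$, the procedure is well defined, makes only kicks in $I$ of order at most $p$, and ends with some coordinate in $I$ equal to zero. Indeed, before pass $q$ all coordinates in $I$ are at most $\beta_{q-1}$, and one of them is zero. The kick then clears those in $I\setminus\{i\}$, as the recursive call requires.

Let $A(|I|,p)$ be one plus the number of kicks made. Then $A(1,p)=A(s,0)=1$ and $A(s,p)=\sum_{q=0}^pA(s-1,q)$ for $s\ge2$. Hence $A(s,p)=\binom{p+s-1}{s-1}$, and $\mathcal P(\{1,\dots,j\},l)$ has the required properties. □

A similar binomial counting scheme appears in the data structures of Bentley and Saxe (1980).

**Example 2** (The unit simplex). For $j=n$ and $\zeta=1$, the map $\xi\mapsto(1-S(\xi),\xi)$ is an isometry from $X=\{\xi\ge0\mid S(\xi)\le1\}$ onto the $n$-dimensional unit simplex. Lemma 5 applies to the affine function $f=1-S(\xi)$ with $\phi=1$. For fixed $n$, the method can thus be held near a nonoptimal vertex for a number of iterations of order $\log^{n-1}c$. □

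### 4.2 Method analysis

**Theorem 3** (Matching lower bound). *Let $n\ge2$ and $0<r<R$, and suppose that $R^2/r^2$ is not an integer. There is a constant $C'$, depending only on $R/r$ and $\varepsilon_1$, with the following property. Let $c\ge G>0$ and $\kappa\ge10\sqrt{m+1}$, and let $k\ge1$ be an integer. Then there exist*

- *an instance of* [P] *with $B(z,r)\subseteq X\subseteq B(z,R)$, in which $f$ is $G$-Lipschitz and $f(x)-f^*\ge(G/\kappa)\operatorname{dist}(x,X^*)$ on $X$, and*
- *a starting point and a rule for selecting conditional subgradients of norm at most $c$,*

*such that, for every choice of the $\theta_t$ in (1),*

$$d_t>2^{-k}d_0\qquad\text{for all }t<(L^a+k\kappa^2L^b)/C'.$$

*For $k=1$, these iterates also satisfy $\Delta_t\ge Gd_0/\kappa$.*

**Proof.** We give one instance for each of the two terms. Both have $j\le m<R^2/r^2$. Choose $\zeta\in(0,1]$, depending only on $R/r$, with $m+\zeta m^2<R^2/r^2$, and let

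$$z=(r\mathbf 1,0),\qquad X=Q\cap B(z,R).$$

Since $\|\cdot\|\ge|\cdot|$, we have $B(z,r)\subseteq X$. Since $\|z\|^2=r^2(j+\zeta j^2)<R^2$, the sets $X$ and $Q$ coincide near the origin.

Scaling $f$ and the $g^t$ by a common positive factor does not change the iterates, so we may assume that $G=\sqrt{j+1}$. Let $l=\lfloor\log_\Lambda(c/G)\rfloor$. Then $G\Lambda^l\le c$, and

$$\binom{l+j-1}{j-1}\ge\frac{(l+1)^{j-1}}{(j-1)!}\ge\frac{1}{(j-1)!}\left(\frac{L}{1+\log_2\Lambda}\right)^{j-1}. \tag{15}$$

*The term $k\kappa^2L^b$.* Let $j=b+1\le n-1$, $\sigma=2G/\kappa\le1/5$, and

$$f(\xi,y)=S(\xi)+\sigma|y|.$$

This function is $G$-Lipschitz, and $X^*=\{0\}$. On $Q$ we have $\|x\|\le\sqrt2S(\xi)+|y|$, so $f(x)\ge\sigma\|x\|$. Start at $(0,y^0)$, with $d_0=|y^0|>0$ so small that $X$ and $Q$ coincide on $B(0,2d_0)$.

The iterations are arranged in rounds. A round starts at a point $(0,\bar y)$ with $0<|\bar y|\le d_0$. Put $\phi=\sigma|\bar y|$. Since $\omega\le\phi/16$, the hypotheses of Lemma 5 hold. The round consists of the kicks of that lemma, followed by one step with $g=\nabla f$.

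In this last step, (12) gives $1/2\le\|g\|_*^2\le j+1$, so $8\omega\le\alpha\le8\phi$. Since $\xi_i+\zeta S(\xi)\le2\omega\le\alpha$ for all $i$, the solution of (13) has $\xi^+=0$. The next round can therefore begin.

Every iteration shortens $y$ by $\sigma\alpha_t$, and the step lengths of a round sum to less than $9\phi$. A round thus multiplies $|y|$ by a factor greater than $1-9\sigma^2\ge2^{-18\sigma^2}$. Throughout the first $\lfloor k/(18\sigma^2)\rfloor$ rounds we have

$$d_t\ge|y^t|>2^{-k}d_0,\qquad \Delta_t\ge\sigma|y^t|>2^{1-k}Gd_0/\kappa.$$

The number of these rounds is at least $k/(36\sigma^2)=k\kappa^2/(144(j+1))$. Each has $\binom{l+b}{b}$ iterations, so (15) gives the order $k\kappa^2L^b$.

*The term $L^a$.* This needs a separate instance only if $a>b$, that is, if $n\le m$. Let $j=n$, $x^0=0$ and

$$f(\xi)=\max\{0,\phi-S(\xi)\},$$

where $\phi>0$ is so small that $\{\xi\ge0\mid S(\xi)\le\phi\}\subseteq X$. The function is $G$-Lipschitz, and $f^*=0$. For $\xi\in X$, the point $\xi+f(\xi)e_1$ is optimal. Hence $\operatorname{dist}(\xi,X^*)\le\sqrt2f(\xi)$, which gives the required sharpness because $G/\kappa\le1/10$. Also, $\phi/\sqrt n\le d_0\le\sqrt2\phi$.

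By Lemma 5, the iterates can be kept in $\Omega$ for all $t<\binom{l+n-1}{n-1}$. There, $\|x^t\|\le\sqrt2\omega<d_0/2$, so $d_t>d_0/2$. Moreover, $\Delta_t\ge\phi/2\ge Gd_0/\kappa$. By (15), this gives the order $L^a$.

Choosing the instance that corresponds to the larger term completes the proof. □

The same construction shows that neither the dimension two nor the constant $\sqrt2$ in Corollary 1 can be increased.

**Corollary 2** (Arbitrarily slow convergence). *Let $n\ge3$ and $R>\sqrt2\,r$. There are a weakly sharp instance of* [P] *with $B(z,r)\subseteq X\subseteq B(z,R)$ and a starting point with the following property. For every positive sequence $\{\delta_t\}\to0$, conditional subgradients can be selected so that $d_t\ge\delta_t$ for all sufficiently large $t$.*

**Proof.** Use the first instance above with $j=2$, $\sigma=1/5$ and $2+4\zeta<R^2/r^2$. In round $i=1,2,\dots$, use a separate value $l_i$ of $l$. This round has $l_i+1$ iterations, during which $d_t\ge2^{-i}d_0$. Choose $l_i$ so large that $\delta_t\le2^{-i-1}d_0$ for all $t\ge l_i$. Then $d_t\ge\delta_t$ throughout round $i+1$. □

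## 5 Conclusion and discussion

On a feasible set with nonempty interior, large normal components can delay the method (1) but cannot prevent its convergence. The delay is polylogarithmic in their size. When $R^2/r^2$ is not an integer, Theorems 2 and 3 give the exact exponents, both for the initial delay and for each further halving of the error.

If $X$ has empty interior, the results apply within its affine hull, provided that each $g^t$ is first projected onto the subspace parallel to that hull. The behaviour in Example 1 is therefore due entirely to components orthogonal to the hull.

Three questions remain open. If $R^2/r^2=m\ge2$ is an integer, the proof of Theorem 3 gives the lower bound with $m-1$ in place of $m$, which leaves a gap when $n\ge m$. We have not determined how the constants depend on $R/r$, and Lemma 1 provides $\eta$ only through compactness. Finally, our analysis uses the exact optimal value, whereas applications often replace it by an estimate.
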